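# Overcomplete Dirichlet Nests and Optimal Vertex Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Dirichlet Simplex Nest, each observation is a Dirichlet-weighted average of $K$ unknown vertices in $\mathbb R^D$, seen through a noise kernel. Geometric inference for this model needs the vertices to span a simplex. We ask how well they can be recovered when $K$ is unrestricted, so that most of them may be hidden inside the convex hull of the others. The answer is governed by the sum $s$ of the Dirichlet parameters, which we take as known. With $n$ noiseless observations, the minimax Wasserstein error is of order $n^{-1/(D+2s)}$ when $D+2s>2$. We also determine the exact order when $D+2s\le2$, for Gaussian and Poisson kernels with small noise, and for the multinomial kernel at every document length. A convex quadratic program attains all these rates, with no rank, separation or symmetry condition.

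## 1 Introduction

Yurochkin, Guha, Sun and Nguyen (2019) introduced the Dirichlet Simplex Nest (DSN) to carry the geometry of topic models over to general data. Their VLAD algorithm finds the vertices by clustering whitened data and extending the cluster centroids outward. It is designed for affinely independent vertices and a symmetric Dirichlet distribution.

The model itself needs neither assumption. It makes sense for a thousand vertices in the plane, of which only a few are extreme points. The support of the data then says nothing about the others. We therefore ask: *can the vertices be recovered at a rate that does not depend on their number or position, and what is the best such rate?*

We show that they can, and we find the rate up to constant factors. For $D\ge3$, estimating a distribution in Wasserstein distance from $n$ direct draws has error of order $n^{-1/D}$. If we see only Dirichlet averages with total concentration $s$, the error becomes $n^{-1/(D+2s)}$. Mixing therefore costs exactly as much as $2s$ extra dimensions.

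The estimator uses the fact that the latent distribution is a mixture of copies of itself, shrunk toward the vertices. This equation is linear in the distribution of the vertices, and we prove that it can be inverted stably, uniformly over all configurations.

Section 2 gives the model and related work. Section 3 develops the inverse inequality and the algorithm. Section 4 states the matching bounds, and Section 5 discusses their limits. The theorems are proved in Appendix A.

## 2 Overcomplete Dirichlet Nests

Let $\Omega=\{y\in\mathbb R^D:y_j\ge0,\ \sum_jy_j\le1\}$, a subset of the unit ball. Take vertices $\beta_1,\dots,\beta_K\in\Omega$, not necessarily distinct, and parameters $\alpha_k>0$ with $\sum_k\alpha_k=s$. Independently for $i=1,\dots,n$, draw $\theta_i\sim\mathrm{Dir}_K(\alpha)$ and put $\mu_i=\sum_k\theta_{ik}\beta_k$. Given $\mu_i$, the observation $x_i$ comes from one of three kernels.

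- *Gaussian:* $x_i\sim\mathcal N(\mu_i,\sigma^2I_D)$. The case $\sigma=0$ is noiseless.
- *Poisson:* the coordinates $x_{ij}\sim\mathrm{Poi}(N\mu_{ij})$ are independent.
- *Multinomial:* $x_i$ consists of $N$ independent words from $\{0,\dots,D\}$, with probabilities $(1-\sum_j\mu_{ij},\mu_{i1},\dots,\mu_{iD})$. This is Latent Dirichlet Allocation.

The target is the *vertex measure*
$$H=\sum_k\frac{\alpha_k}{s}\,\delta_{\beta_k},$$
and the loss is the Wasserstein distance $W_1$. A nest is *symmetric* if every $\alpha_k=s/K$. Between two symmetric nests with $K$ vertices, $W_1$ is the average distance between optimally matched vertices.

We assume that $s$ and the kernel are known and that $n\ge2$. Constants $c,C>0$ depend only on $D$ and $s$, and may change from line to line. We write
$$a=D+2s,\qquad \widehat\nu(\xi)=\int e^{\mathrm i\langle\xi,y\rangle}\,d\nu(y),$$
with $\langle\cdot,\cdot\rangle$ extended bilinearly to $\mathbb C^D$.

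**Relation to Dirichlet means.** For any probability measure $H$ on $\Omega$, let $M_{s,H}$ be the law of the mean of a Dirichlet process with parameter $sH$. For a vertex measure this is the law of $\mu_i$. We use three classical facts about $\mu\sim M_{s,H}$ and its characteristic function $\varphi$.

**(D1)** (Sethuraman, 1994.) In law, $\mu=\sum_{l\ge1}\pi_lb_l$ with $\pi_l=V_l\prod_{j<l}(1-V_j)$, where the $b_l\sim H$ and $V_l\sim\mathrm{Beta}(1,s)$ are all independent.

**(D2)** (From the gamma representation; Ferguson, 1973.) If $sH=s_0H_0+s_1H_1$ for probability measures $H_0,H_1$, then in law $\mu=(1-U)\mu^0+U\mu^1$. Here $\mu^j\sim M_{s_j,H_j}$ and $U\sim\mathrm{Beta}(s_1,s_0)$ are independent.

**(D3)** (The Markov–Krein identity; Cifarelli and Regazzini, 1990.) For a unit vector $u$ and $\operatorname{Re}p>0$,
$$\Phi_u(p):=\mathbb E\,(p-\mathrm i\langle u,\mu\rangle)^{-s}=\exp\Big(-s\int\log(p-\mathrm i\langle u,\beta\rangle)\,dH(\beta)\Big).$$
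By Fubini's theorem, $\Phi_u$ is the Laplace transform of $f_u(t)=t^{s-1}\varphi(tu)/\Gamma(s)$.

Identity (D3) shows that $M_{s,H}$ determines $H$. Gaffi, Lijoi and Prünster (2025) study its analytic inversion on the line. Our subject is inversion from samples.

**Relation to admixture models.** The spectral method of Anandkumar et al. (2012) requires linearly independent vertices. Nguyen (2015) gives contraction rates for the convex hull of the vertices. Do et al. (2025) relax linear independence by using higher moments. Nguyen and Ho (2026) use (D3) to obtain sharp rates for fixed $K$, even with $s$ unknown. Their general bound contains the factor $\Delta^{-(2K-4)}$, where $\Delta$ is the minimum separation, and it needs $2K$ words per document. These results give no rate for the vertex measure that is uniform in $K$. Nguyen (2016) allows infinitely many atoms, but under geometric sparsity conditions and a different observation scheme.

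**Relation to deconvolution.** For $D=1$, our noiseless rates coincide with those of Dedecker, Fischer and Michel (2015) for deconvolving a known error of smoothness $s$. Here the smoothing is produced by the unknown $H$, and the map $H\mapsto M_{s,H}$ is nonlinear. Terms of the form $1/N$ and $1/\sqrt{N\log n}$ appear in Vinayak et al. (2019), who estimate the law of $\mu$ itself from binomial data.

## 3 Inference of the Vertex Measure

### 3.1 Nested Geometry

VLAD cuts the data into $K$ cells whose centroids are meant to point toward the vertices. If the pieces may overlap, such a decomposition exists for every nest.

**Lemma 1.** Let $\mu\sim M_{s,H}$, $\beta\sim H$ and $w\sim\mathrm{Beta}(s,1)$ be independent. Then $w\mu+(1-w)\beta\sim M_{s,H}$.

*Proof.* This is Sethuraman's fixed-point equation. Separate the first term in (D1) and put $w=1-V_1$. ∎

The piece with $\beta=\beta_k$ has centroid $\mathbb E\mu+(\beta_k-\mathbb E\mu)/(s+1)$. We cannot observe the pieces, but we can test whether a candidate $G$ for the vertex measure reassembles the distribution. Define its *residual* by
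$$\rho_G(\xi)=\varphi(\xi)-s\int_0^1w^{s-1}\varphi(w\xi)\,\widehat G((1-w)\xi)\,dw.\tag{1}$$
Lemma 1 says that $\rho_H=0$. Hence
$$\rho_G(\xi)=s\int_0^1w^{s-1}\varphi(w\xi)\,(\widehat H-\widehat G)((1-w)\xi)\,dw.\tag{2}$$

The next lemma is the key estimate. It recovers $\widehat H-\widehat G$ up to frequency $R$ from the residual at frequencies of the same order. Let
$$Q_R=\{z\in\mathbb C:-1\le\operatorname{Re}z\le2R+1,\ |\operatorname{Im}z|\le1\},$$
and let $dA$ denote area measure.

**Lemma 2.** For all probability measures $G,H$ on $\Omega$, all unit vectors $u$ and all $R\ge1$,
$$\int_0^R|(\widehat H-\widehat G)(tu)|^2dt\le CR^{2s}\int_{Q_R}|\rho_G(zu)|^2\,dA(z).$$

*Proof.* Put $g(t)=(\widehat H-\widehat G)(tu)$ and $\rho(z)=\rho_G(zu)$. In terms of convolution on $[0,\infty)$, equation (2) reads
$$(f_u*g)(t)=t^s\rho(t)/\Gamma(s+1).\tag{3}$$
Fix a smooth $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Set
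$$q(t)=e^{-t/R}\chi(t/R)\,t^s\rho(t)/\Gamma(s+1)\quad(t>0),$$
and $q(t)=0$ for $t\le0$. Let $k=\lceil s\rceil$. Since $\rho$ is entire, $\rho(0)=0$ and $k<s+1$, we have $q\in C^k(\mathbb R)$.

Cauchy's estimates give $|\rho^{(j)}(t)|^2\le C\int_{|z-t|<1}|\rho|^2dA$ for $j\le k+1$. Apply them directly on $[1,2R]$. On $[0,1]$, first write $t^s\rho(t)=t^{s+1}\int_0^1\rho'(t\tau)\,d\tau$. This yields
$$\sum_{j\le k}\|q^{(j)}\|_2^2\le CR^{2s}\int_{Q_R}|\rho|^2dA.\tag{4}$$

Since $\Omega$ lies in the unit ball, (D3) gives
$$|\Phi_u(p)|\ge(1+|p|)^{-s}\qquad(\operatorname{Re}p>0),$$
whatever $H$ is. Thus $(1+p)^{-k}/\Phi_u(p+1/R)$ is holomorphic and bounded by $C$ on the right half-plane. Also, $(1+p)^k\mathcal Lq(p)$ is the Laplace transform of $(1+d/dt)^kq$. By the Paley–Wiener theorem, $\mathcal Lq(p)/\Phi_u(p+1/R)$ is therefore the Laplace transform of some $\tilde g\in L^2(0,\infty)$ with
$$\|\tilde g\|_2^2\le C\sum_{j\le k}\|q^{(j)}\|_2^2.\tag{5}$$

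By construction $(e^{-t/R}f_u)*\tilde g=q$. Together with (3), this shows that $(e^{-t/R}f_u)*(\tilde g-e^{-t/R}g)$ vanishes a.e. on $[0,R]$. Titchmarsh's (1926) convolution theorem says that the two factors then vanish a.e. on initial intervals whose lengths sum to at least $R$. As $\varphi(0)=1$, the first factor vanishes on no initial interval. Hence $\tilde g=e^{-t/R}g$ a.e. on $[0,R]$, and (4) and (5) finish the proof. ∎

For $T$ a power of two, define
$$\|\rho\|_T^2=\sum_{R\in\{1,2,4,\dots,T\}}R^{a-3}\int_{S^{D-1}}\int_{Q_R}|\rho(zu)|^2\,dA(z)\,du.$$

**Lemma 3.** For all probability measures $G,H$ on $\Omega$,
$$W_1(G,H)\le C\,(T^{-1}+\|\rho_G\|_T).$$

*Proof.* A $1$-Lipschitz function on $\Omega$ that vanishes at $0$ extends to a $C$-Lipschitz function $f$ supported in the ball of radius $2$. Then $\int(1+|\xi|^2)|\widehat f|^2\le C$. Fix a Schwartz kernel with integral one and Fourier transform supported in the unit ball. Convolving $f$ with this kernel at scale $1/T$ changes it by at most $C/T$. Kantorovich duality and the Cauchy–Schwarz inequality give
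$$W_1(G,H)\le\frac CT+C\Big(\int_{|\xi|\le T}\frac{|\widehat H-\widehat G|^2}{1+|\xi|^2}\,d\xi\Big)^{1/2}.$$
In polar coordinates, the weight $t^{D-1}/(1+t^2)$ is at most $1$ on $[0,1]$ and at most $CR^{D-3}$ on $[R/2,R]$. Apply Lemma 2 for each dyadic $R$. ∎

### 3.2 The Nest Matching Algorithm

To estimate $\varphi$, use
$$\mathcal E(x,\xi)=e^{\mathrm i\langle\xi,x\rangle+\sigma^2\langle\xi,\xi\rangle/2}\ \text{ (Gaussian)},\qquad \mathcal E(x,\xi)=\prod_j(1+\mathrm i\xi_j/N)^{x_j}\ \text{ (Poisson)}.$$
Put $\sigma^2=1/N$ in the Poisson case. For both kernels, the generating functions give
$$\mathbb E[\mathcal E(x,\xi)\mid\mu]=e^{\mathrm i\langle\xi,\mu\rangle},\qquad \mathbb E\big[|\mathcal E(x,zu)|^2\mid\mu\big]\le e^{2|\operatorname{Im}z|+\sigma^2|z|^2}.\tag{6}$$
Write $\Lambda=\log(2+n\sigma^a)$.

> **Algorithm 1 (Nest Matching)**
>
> **Input:** data $x_1,\dots,x_n$, the concentration $s$, and the kernel.
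>
> 1. Put $T_*=\min\{n^{1/a},\sqrt\Lambda/(5\sigma)\}$. Let $T$ be the largest power of two not exceeding $\max\{1,T_*\}$.
> 2. Form $\varphi_n(\xi)=n^{-1}\sum_i\mathcal E(x_i,\xi)$.
> 3. Define $\rho_{n,G}$ by (1), with $\varphi_n$ in place of $\varphi$.
> 4. Choose a finite net of $\Omega$ with mesh $1/(T\sqrt n)$.
>
> **Output:** a minimizer $H_n$ of $\|\rho_{n,G}\|_T^2$ over probability measures $G$ on the net.

The residual is affine in $G$, so this is a convex quadratic program in $O((T\sqrt n)^D)$ variables. Fitting a self-similarity equation by quadratic programming is an idea from the inverse problem for iterated function systems (Forte and Vrscay, 1995). The aim there is to approximate the invariant law. Lemma 3 shows that here the fit also recovers the parameter.

For multinomial data, use only $n'=\min\{n,\lceil e^{N/12}\rceil\}$ documents. Draw independent $N_i\sim\mathrm{Poi}(N/2)$ and keep the first $\min\{N_i,N\}$ words of document $i$. Run Algorithm 1 on the counts of the words $1,\dots,D$, treating them as Poisson data with intensity $N/2$.

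## 4 Estimation Error Bounds and Optimality

Recall that $a=D+2s$, and define
$$r_n=\begin{cases}n^{-1/a},&a>2,\\ \sqrt{(\log n)/n},&a=2,\\ n^{-1/2},&a<2,\end{cases}\qquad\quad \varepsilon(n,\sigma)=r_n+\frac{\sigma}{\sqrt{\log(2+n\sigma^a)}}.$$

| Kernel | Range | Rate $\varepsilon_*$ |
|---|---|---|
| Gaussian or noiseless | $\sigma^2\log n\le1$ | $\varepsilon(n,\sigma)$ |
| Poisson | $N\ge\log n$ | $\varepsilon(n,N^{-1/2})$ |
| Multinomial | $N\ge1$ | $\varepsilon(n,N^{-1/2})+1/N$ |

**Theorem 1.** In each row of the table, for every $K$, all vertices in $\Omega$ and all Dirichlet parameters with sum $s$,
$$\mathbb E\,W_1(H_n,H)\le C\varepsilon_*.$$
The same holds when $\mu_i\sim M_{s,H}$ for an arbitrary probability measure $H$ on $\Omega$.

If the nest is symmetric and $K$ is known, one can report the uniform measure on $K$ points that is closest to $H_n$. This at most doubles the error. The next theorem shows that this extra knowledge cannot improve the rate uniformly in $K$.

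**Theorem 2.** Fix $n$ and a kernel in any row of the table. For all sufficiently large $K$ and every estimator $\tilde H$, which may depend on $K$, there is a symmetric nest with $K$ vertices and total concentration $s$ for which
$$\mathbb E\,W_1(\tilde H,H)\ge c\,\varepsilon_*.$$

For example, in the plane with $\alpha_k=1/K$, the optimal noiseless rate is $n^{-1/4}$. For topic models with $a>2$, the noiseless rate is attainable exactly when the document length is at least of order $n^{2/a}$.

## 5 Summary and Discussion

The vertex measure of a Dirichlet nest can be recovered without any simplex structure, and the total concentration sets the optimal exponent. The estimator also covers asymmetric Dirichlet parameters, which VLAD leaves open.

The assumption that $s$ is known cannot simply be dropped. If $H$ is the arcsine law on $[0,1]$, then $M_{s,H}=\mathrm{Beta}(s+\frac12,s+\frac12)$ (Cifarelli and Melilli, 2000). This is also the law of a symmetric two-vertex nest with total concentration $2s+1$. By the proof of Claim 1 below, no estimator is uniformly consistent over nests with these two concentrations.

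Our constants depend on $D$ and $s$, and the quadratic program is practical only for small $D$. The lower bound takes $K$ large relative to $n$. We do not determine the exact rate for intermediate $K$.

## A Proofs of Theorems

**Notation.** We write $\mathcal B(y,b)$ for the closed ball with center $y$ and radius $b$, and $\gamma_\sigma$ for $\mathcal N(0,\sigma^2I_D)$. Measures are identified with their densities when these exist. The squared Hellinger distance is $h^2=\int(\sqrt p-\sqrt{p'})^2$. The total variation distance between $n$-fold products is at most $\sqrt{nh^2}$.

### A.1 Proof of Theorem 1

Steps 1 and 2 treat the Gaussian and Poisson kernels, and use only $\sigma^2\le2$. Step 3 treats the multinomial kernel.

**Step 1: the residual of the estimator.** For $z\in Q_R$ and $w\in[0,1]$, we have $wz\in Q_R$, $|z|^2\le10R^2$ and $|\widehat G((1-w)zu)|\le e$. So, simultaneously for all $G$,
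$$|\rho_{n,G}-\rho_G|(zu)\le\Xi(zu):=|\varphi_n-\varphi|(zu)+es\int_0^1w^{s-1}|\varphi_n-\varphi|(wzu)\,dw.$$
By (6), $\mathbb E\,\Xi(zu)^2\le Ce^{10\sigma^2R^2}/n$ on $Q_R$. Hence
$$\mathbb E\|\Xi\|_T^2\le C\mathcal V,\qquad \mathcal V:=\frac1n\sum_{R\in\{1,2,4,\dots,T\}}R^{a-2}e^{10\sigma^2R^2}.$$

Let $H^\circ$ be $H$ rounded to the net. By (2), $|\rho_{H^\circ}(zu)|\le Cn^{-1/2}$ on $Q_T$, so $\|\rho_{H^\circ}\|_T^2\le C\mathcal V$. Since $H_n$ is a minimizer,
$$\|\rho_{H_n}\|_T\le\|\rho_{H^\circ}\|_T+2\|\Xi\|_T.$$
Lemma 3 now gives $\mathbb E\,W_1(H_n,H)\le C(T^{-1}+\sqrt{\mathcal V})$.

**Step 2: the choice of $T$.** We have $T^{-1}\le2/T_*\le C\varepsilon(n,\sigma)$. Since $T\le n^{1/a}$, the terms of $\mathcal V$ with $\sigma R\le2$ sum to at most $Cr_n^2$.

If a term has $\sigma R>2$, then $R>1$ and so $R\le T_*$. It follows that $y:=n\sigma^a>1$ and $\sigma R\le\sqrt\Lambda/5$. These terms sum to
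$$\frac{\sigma^2}{y}\sum(\sigma R)^{a-2}e^{10\sigma^2R^2}\le C\,\frac{\sigma^2}{y}\,\Lambda^{a/2}(2+y)^{2/5}\le C\,\frac{\sigma^2}{\Lambda}.$$
Thus the risk is at most $C\varepsilon(n,\sigma)$.

**Step 3: multinomial data.** Extend each document to an infinite sequence of conditionally independent words. The counts among its first $N_i$ words follow the Poisson kernel with intensity $N/2$. Since $\mathbb P(N_i>N)\le e^{-N/6}$, these are the counts used by the algorithm, except with probability at most $n'e^{-N/6}\le C/N$. The risk is therefore at most
$$C\varepsilon(n',\sqrt{2/N})+C/N.$$
If $n'=n$, this is the claimed bound. Otherwise $n'\ge e^{N/12}$, and the first term is also at most $C/N$. ∎

### A.2 Proof of Theorem 2

Fix a closed ball $\mathcal O$ in the interior of $\Omega$. Let $\mathcal R$ be the limit inferior, as $K\to\infty$, of the minimax risk over symmetric nests with $K$ vertices in $\mathcal O$. It suffices to prove $\mathcal R\ge c\varepsilon_*$. Projecting an estimator onto $\Omega$ cannot increase its loss, so we may assume that losses are at most $2$.

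Step 1 lets us work with measures $H$ that have densities. Steps 2 and 3 bound the effect of a local perturbation of $H$ on the data. Steps 4 and 5 prove the noiseless and Gaussian bounds, and Step 6 transfers them to count data.

**Step 1: from densities to finite nests.** We use a form of Assouad's argument (see Tsybakov, 2009).

**Claim 1.** Let $H_\omega$, $\omega\in\{\pm1\}^I$ with $I$ finite, be probability densities on $\mathcal O$. Suppose that changing one sign changes the law of $(x_1,\dots,x_n)$ by at most $1/2$ in total variation. Then there is a random pair $(\omega,\omega')$ with uniform marginals such that
$$\mathbb P(\omega_j\ne\omega_j')\ge\tfrac14\ \text{ for all }j,\qquad \mathcal R\ge\tfrac12\,\mathbb E\,W_1(H_\omega,H_{\omega'}).$$

*Proof.* Draw $\omega$ uniformly, then the data, then $\omega'$ from the posterior. Each $\omega_j'$ is a randomized test of $\omega_j$, so it errs with probability at least $1/4$. Given the data, $\omega$ and $\omega'$ have the same law. By the triangle inequality, every estimator has Bayes risk at least $\frac12\mathbb EW_1(H_\omega,H_{\omega'})$.

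Now fix $H=H_\omega$, and draw the $K$ vertices of a symmetric nest independently from $H$. Their empirical measure tends to $H$ in expected $W_1$ distance. It remains to show that the joint law of $\mu_1,\dots,\mu_n$, averaged over the vertices, tends to $M_{s,H}^{\otimes n}$ in total variation.

By (D1), $\mu_i=\sum_l\pi_{il}\beta_{J_{il}}$ with independent uniform indices $J_{il}$. Condition on $J_{11},\dots,J_{n1}$ being distinct, an event whose probability tends to one. Collecting the terms that involve $\mathbf b=(\beta_{J_{i1}})_{i\le n}$, write
$$(\mu_i)_{i\le n}=A_K\mathbf b+y_K,$$
where $\mathbf b\sim H^{\otimes n}$ is independent of the matrix $A_K$ and the remainder $y_K$.

Any fixed finite set of the indices $J_{il}$ is distinct with probability tending to one, and the tails of the weights are small. So $(A_K,y_K)$ converges in law to $(\operatorname{diag}(\pi_{i1}I_D),y)$, where $y_i=\sum_{l\ge2}\pi_{il}b_{il}$ with independent $b_{il}\sim H$. Because $\mathbf b$ has a density, the law of $A\mathbf b+y$ is continuous in total variation at every $(A,y)$ with $A$ invertible. Skorokhod's representation and bounded convergence complete the proof. ∎

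**Step 2: a class of measures.** Put $s_1=\min\{s/2,1/4\}$ and $s_0=s-s_1$. Fix a $C^\infty$ probability density $H_0$ supported in $\mathcal O$. Let $\mu^0\sim M_{s_0,H_0}$, with characteristic function $\varphi^0$. We first show that
$$|\varphi^0(\xi)|\le C_j(1+|\xi|)^{-j}\quad\text{for every }j.\tag{7}$$

Apply (D3) to $(s_0,H_0)$ at $p=y+\mathrm ix$, with $0<y\le1$. The one-dimensional projections of $H_0$ are smooth, uniformly in the direction $u$. For $|x|\le2$, move $x$-derivatives of the logarithmic integral onto the projected density. For $|x|>2$, differentiate the logarithm. This gives
$$|\partial_x^j\Phi_u(y+\mathrm ix)|\le C_j(1+|x|)^{-s_0-j},$$
which is integrable for $j\ge1$. Fourier inversion gives $t^je^{-yt}|f_u(t)|\le C_j$. Letting $y\to0$ proves (7).

In particular, $\mu^0$ has a continuous density, which is at least $c$ on some ball $\mathcal B(y_0,5b)\subset\mathcal O$. Fix a cube $\mathcal C=y_0+[-\ell_0,\ell_0]^D\subset\mathcal B(y_0,b)$, so that $\ell_0\le1/2$. Define the convex class
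$$\mathcal H=\big\{(s_0H_0+s_1H_1)/s:\ H_1\text{ a probability density on }\mathcal C,\ H_1\le2/|\mathcal C|\big\}.$$
Let $H_*$ be the member with $H_1$ uniform. We claim that for all $H\in\mathcal H$, $\sigma\le1$ and $R\ge0$,
$$M_{s,H}*\gamma_\sigma\ge c\ \text{ on }\mathcal B(y_0,2b),\qquad \|\varphi\|_{L^2(|\xi|\ge R)}\le C(1+R)^{-s_0}.\tag{8}$$

Use (D2). If $U\le1/2$ and $y\in\mathcal B(y_0,2b)$, then $(y-U\mu^1)/(1-U)\in\mathcal B(y_0,5b)$. This proves the first bound for $\sigma=0$. Convolution with $\gamma_\sigma$ changes only the constant.

For the second bound, let $\pi_*$ be the largest weight in (D1) for $\mu^1$. If $\pi_*\le t\le1/(2j)$, then $V_1,\dots,V_j\le2t$. So $\mathbb P(\pi_*\le t)\le C_jt^j$, and $\pi_*$ has all negative moments. The characteristic function of $\mu^1$ satisfies $|\varphi^1(\xi)|\le\mathbb E|\widehat H_1(\pi_*\xi)|$. Therefore
$$\|\varphi^1\|_2\le\|\widehat H_1\|_2\,\mathbb E\pi_*^{-D/2}\le C.$$

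Now $\varphi(\xi)=\mathbb E[\varphi^0((1-U)\xi)\varphi^1(U\xi)]$. The part with $U\le1/2$ decays rapidly by (7). By Minkowski's inequality, the part with $U>1/2$ has $L^2(|\xi|\ge R)$ norm at most $C_j\mathbb E(1+(1-U)R)^{-j}$. Take $j>s_0$ and use $\mathbb P(1-U\le t)\le Ct^{s_0}$ to obtain (8).

**Step 3: the cost of a local perturbation.** Put $m=\lceil2s\rceil+2$.

**Claim 2.** Let $H$ and $H+\psi$ belong to $\mathcal H$, where $\psi$ integrates to zero along every line parallel to the first axis. Let $\sigma\le1$ and $\ell\le1/2$. Suppose that $\kappa(\xi)=|\widehat\psi(\xi)|e^{-\sigma^2|\xi|^2/2}$ satisfies
$$\kappa(\xi)\le A\ell^D\min\{1,|\ell\xi|^m\},\qquad\|\kappa\|_2\le A\ell^{D/2}.\tag{9}$$
Then the two laws of a single Gaussian observation satisfy
$$h^2\le C\big(A^2\ell^a+A\ell^{D+m}+e^{-c/\sigma^2}\big),$$
where the last term is zero if $\sigma=0$.

*Proof.* Let $\varphi_\lambda$ be the characteristic function of $M_{s,H+\lambda\psi}$, for $\lambda\in[0,1]$. Frullani's integral gives
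$$-\int\log(p-\mathrm i\langle u,\beta\rangle)\,\psi(\beta)\,d\beta=\int_0^\infty e^{-pt}\,\widehat\psi(tu)\,\frac{dt}t.$$
Differentiate (D3) in $\lambda$, integrate over $[0,1]$, and invert the Laplace transform. Writing $v=1-w$, we get
$$\varphi_1(\xi)-\varphi_0(\xi)=s\int_0^1\!\!\int_0^1w^{s-1}\varphi_\lambda(w\xi)\,\frac{\widehat\psi(v\xi)}v\,dw\,d\lambda.\tag{10}$$
Let $\Delta$ be the difference of the two observation densities. By the first bound in (8),
$$h^2\le C\|\Delta\|_2^2+\int_{\mathcal B(y_0,2b)^c}|\Delta|.\tag{11}$$

*The first term of (11).* Since $v\le1$, we have $|\widehat\psi(v\xi)|e^{-\sigma^2|\xi|^2/2}\le\kappa(v\xi)$. Plancherel's theorem and Minkowski's inequality give
$$\|\Delta\|_2\le C\int_0^1w^{s-1}I(w)\,\frac{dw}v,\qquad I(w)=\sup_\lambda\|\varphi_\lambda(w\,\cdot)\,\kappa(v\,\cdot)\|_2.$$
For $w\le\ell$, the second bound in (9) gives $I(w)\le CA\ell^{D/2}$.

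For $w>\ell$, put $R=w/(\ell v)\ge1$. Sum (8) over dyadic annuli, using $m>s_0$, to obtain
$$I(w)\le A\ell^Dw^{-D/2}\sup_\lambda\big\|\varphi_\lambda(\xi)\min\{1,|\xi/R|^m\}\big\|_2\le CA\ell^Dw^{-D/2}R^{-s_0}.$$
Because $s_1<D/2$, it follows that
$$\|\Delta\|_2\le CA\ell^{D/2+s}+CA\ell^{D+s_0}\int_\ell^1w^{s_1-D/2-1}v^{s_0-1}dw\le CA\ell^{D/2+s}.$$

*The second term of (11).* Write $\psi=\partial_1\Psi$, with $\Psi$ supported in $\mathcal C$ and $\|\Psi\|_1\le C$. Since $\widehat\psi(v\xi)/v=-\mathrm i\xi_1\widehat\Psi(v\xi)$, equation (10) says that $\Delta=\partial_1\nu*\gamma_\sigma$. Here $\nu$ is the image of the signed measure $\Psi(\beta)\,d\beta$ under
$$\beta\mapsto v\beta+wU\mu^1+w(1-U)\mu^0,$$
averaged over uniform $\lambda$, over $w\sim\mathrm{Beta}(s,1)$, and over the variables of (D2) for $H+\lambda\psi$.

Split $\nu=\nu'+\nu''$ according to whether $w(1-U)>b/4$ or not. Both parts are supported in $\Omega$ and have total variation at most $C$. Since $\beta,\mu^1\in\mathcal B(y_0,b)$, the part $\nu''$ is supported in $\mathcal B(y_0,3b/2)$.

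By (7) and (9), the Fourier transform of $\partial_1\nu'*\gamma_\sigma$ is at most $C_jA\ell^{D+m}|\xi|^m(1+|\xi|)^{-j}$ in modulus, for every $j$. So this function is bounded by $CA\ell^{D+m}$, as is its $L^1$ norm on $\mathcal B(0,2)$.

It remains to bound $\partial_1\nu'*\gamma_\sigma$ outside $\mathcal B(0,2)$, and $\partial_1\nu''*\gamma_\sigma$ outside $\mathcal B(y_0,2b)$. Both vanish there if $\sigma=0$. Otherwise their $L^1$ norms there are at most
$$C\int_{|y|\ge b/2}|\partial_1\gamma_\sigma|\le Ce^{-c/\sigma^2}.\qquad∎$$

**Step 4: perturbations at one scale.** For an integer $L\ge1$, define
$$g(y)=\sin((L+1)\arccos y_1)\quad\text{on }[-1,1]^D,$$
and $g=0$ elsewhere. On the cube, $g$ is $\sqrt{1-y_1^2}$ times the Chebyshev polynomial of the second kind of degree $L$. It is therefore orthogonal, in the variable $y_1$, to all polynomials of degree less than $L$. Taylor's formula gives
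$$|\widehat g(\zeta)|\le2^D\min\{1,(e|\zeta|/L)^L\}.\tag{12}$$

For $\ell\le\ell_0$, place $\lfloor\ell_0/\ell\rfloor^D$ cubes of half-side $\ell$ in $\mathcal C$, with disjoint interiors and centers $z_j$. Set
$$H_\omega(y)=H_*(y)+\eta\sum_j\omega_j\,g((y-z_j)/\ell).\tag{13}$$
These densities belong to $\mathcal H$ if $\eta$ is a small constant.

The function $f(y)=g(y)\sqrt{1-y_1^2}\prod_{k\ge2}(1-y_k^2)$, extended by zero, is $CL$-Lipschitz. It satisfies $\int fg=\frac\pi4(\frac43)^{D-1}$. Testing against $\sum_j(\omega_j-\omega_j')f((y-z_j)/\ell)$ shows that
$$W_1(H_\omega,H_{\omega'})\ge c\eta\,\ell^{D+1}L^{-1}\,\#\{j:\omega_j\ne\omega_j'\}.$$
Whenever the hypothesis of Claim 1 holds, we conclude that
$$\mathcal R\ge c\eta\,\ell/L.\tag{14}$$

*Step 4.1: no noise.* Take $L=m$ and $\ell=\ell_0n^{-1/a}$. By (12) and Plancherel's theorem, a change of one sign satisfies (9) with $A=C\eta$. Claim 2 gives $nh^2\le C\eta\le1/4$ for small $\eta$. So (14) gives $\mathcal R\ge cn^{-1/a}$. Every noiseless lower bound holds for all kernels, since the kernel can be simulated.

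*Step 4.2: Gaussian noise.* Reducing $\sigma$ cannot increase $\mathcal R$. Multiplying $\sigma$ by a constant less than one reduces $\sigma/\sqrt\Lambda$ by at most that factor. We may therefore assume $0<\sigma^2\log n\le c_0$, for a small constant $c_0$.

Take $L=m+\lceil144\Lambda\rceil$ and $\ell=\sigma\sqrt L$. Since $\Lambda\le2\log n$, we have $\ell\le\ell_0$ for small $c_0$. With $\zeta=\ell\xi$, the Gaussian factor in $\kappa$ is $e^{-|\zeta|^2/(2L)}$.

For $|\zeta|>L/6$, this factor is at most $e^{-L/72}$. For $|\zeta|\le L/6$, (12) gives $|\widehat g(\zeta)|\le C2^{-L}\min\{1,|\zeta|^m\}$. Together with $\|\widehat g\|_2\le C$, these bounds give (9) with $A=C\eta e^{-L/72}$. Hence
$$nh^2\le C\eta\,n\sigma^aL^{a/2}e^{-L/72}+Cn^{1-c/c_0}\le C\eta+Cn^{1-c/c_0}\le\tfrac14$$
for small $\eta$ and $c_0$. Now (14) gives $\mathcal R\ge c\sigma/\sqrt\Lambda$.

**Step 5: the noiseless cases $a\le2$.** Put either $\lfloor K/2\rfloor$ or $\lfloor K(\frac12+\eta n^{-1/2})\rfloor$ vertices at one end of a diameter of $\mathcal O$, and the rest at the other end. Then $\mu$ is an affine image of a Beta variable. For large $K$, the two laws have Kullback–Leibler divergence at most $C\eta^2/n$. The two vertex measures are at least $c\eta n^{-1/2}$ apart. Le Cam's two-point bound gives $\mathcal R\ge cn^{-1/2}$. This settles $a<2$, and also $a=2$ for bounded $n$.

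Now let $a=2$, so that $D=1$ and $m=3$, and let $n$ be large. Take a compactly supported $C^1$ orthonormal wavelet $\phi$ with three vanishing moments (Daubechies, 1988). Put
$$S_\omega(y)=\sum_{j,k}\omega_{jk}\,\phi(2^jy-k),\qquad H_\omega=H_*+\eta n^{-1/2}\,\frac{dS_\omega}{dy}.$$
The sum runs over $n^{1/4}\le2^j\le n^{1/2}$ and over the translates supported in $\mathcal C$. The perturbation is bounded by $C\eta$, so $H_\omega\in\mathcal H$ for small $\eta$.

A change of one sign at level $j$ satisfies (9) with $\ell=2^{-j}$ and $A=C\eta n^{-1/2}/\ell$. Claim 2 gives
$$nh^2\le C(\eta^2+\eta n^{1/2}\ell^3)\le\tfrac14.$$
Let $(\omega,\omega')$ be the pair from Claim 1, and put $Y=S_\omega-S_{\omega'}$. Orthogonality gives $\mathbb E\int Y^2\ge c\log n$. Both marginals are uniform, so Khintchine's inequality gives $\mathbb E\int Y^4\le C\log^2n$. By Hölder's inequality,
$$\mathbb E\int|Y|\ge\Big(\mathbb E\int Y^2\Big)^{3/2}\Big(\mathbb E\int Y^4\Big)^{-1/2}\ge c\sqrt{\log n}.$$
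On the line, $W_1(H_\omega,H_{\omega'})=\eta n^{-1/2}\int|Y|$. Hence $\mathcal R\ge c\sqrt{(\log n)/n}$. This completes the Gaussian row.

**Step 6: count data.** For the multinomial kernel, first use (13) with $\ell=\ell_0$ and $L=N+1$. The two measures $H_\omega$ have the same moments up to degree $N$. By (D1), so do the laws $M_{s,H_\omega}$. The document laws are therefore identical, and (14) gives $\mathcal R\ge c/N$. If $N<\log n$, then $\varepsilon(n,N^{-1/2})\le C/N$, so this case is finished.

For $N\ge\log n$, we simulate a document from a Gaussian observation. Signed kernels are used for reductions of this kind by Lou, Bresler and Pananjady (2024). Positivity below comes from the monomer–dimer recursion of Heilmann and Lieb (1972).

**Claim 3.** For every $M>0$ there is $c_1\in(0,1]$ with the following property. For every $N\ge1$, a randomization of $Y\sim\mathcal N(\mu,(c_1/N)I_D)$ produces a document whose law is within $e^{-MN}$ of the multinomial kernel in total variation. The same randomization works for all $\mu\in\mathcal O$.

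*Proof.* Put $\sigma^2=c_1/N$, $p_0(y)=1-\sum_jy_j$, and $p_j(y)=y_j$ for $j\ge1$. Let $Z,Z'$ be independent standard Gaussian vectors, and write $Y=\mu+\sigma Z'$. For a word sequence $\mathbf j=(j_1,\dots,j_N)$, define the real polynomials
$$P_{\mathbf j}(y)=\prod_lp_{j_l}(y),\qquad q_{\mathbf j}(y)=\mathbb E\,P_{\mathbf j}(y+\mathrm i\sigma Z).$$
Then $\sum_{\mathbf j}q_{\mathbf j}=1$. Every nonconstant monomial in $Z'+\mathrm iZ$ has mean zero, so $\mathbb E\,q_{\mathbf j}(Y)=P_{\mathbf j}(\mu)$.

Let $p_*=\frac12\min_j\min_{\mathcal O}p_j>0$, and call $y$ *good* if $\min_jp_j(y)\ge p_*$. For good $y$,
$$q_{\mathbf j}(y)=P_{\mathbf j}(y)\,\zeta(\{1,\dots,N\}),\qquad\zeta(S)=\mathbb E\prod_{l\in S}(1+\mathrm iG_l),$$
where $G_l=\sigma\langle\nabla p_{j_l},Z\rangle/p_{j_l}(y)$. For small $c_1$, all covariances of the $G_l$ are at most $D\sigma^2/p_*^2\le1/(4N)$ in modulus. Gaussian integration by parts gives, for $l\in S$,
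$$\zeta(S)=\zeta(S\setminus\{l\})-\sum_{l'\in S\setminus\{l\}}\operatorname{Cov}(G_l,G_{l'})\,\zeta(S\setminus\{l,l'\}).$$
By induction on $|S|$, we get $\zeta(S)\ge\frac12\zeta(S\setminus\{l\})>0$. So $(q_{\mathbf j}(y))_{\mathbf j}$ is a probability vector for good $y$.

Sample from this vector when $Y$ is good, and output a fixed document otherwise. The total variation error is at most
$$\mathbb E\Big[\Big(1+\sum_{\mathbf j}|q_{\mathbf j}(Y)|\Big)\mathbf 1\{Y\text{ is not good}\}\Big].$$
The sum is at most $\mathbb E_Z\exp(CN\sigma(|Z|+|Z'|))$, whose second moment is at most $Ce^{Cc_1N}$. Also $\mathbb P(Y\text{ is not good})\le Ce^{-cN/c_1}$. The Cauchy–Schwarz inequality proves the claim for small $c_1$. ∎

Apply Claim 3 to all $n$ observations. For $N\ge\log n$, the multinomial risk is at least the Gaussian risk at $\sigma^2=c_1/N$, minus $2n^{1-M}$. The Gaussian risk is at least $cn^{-1/2}$, with $c$ independent of $M$. For a large constant $M$, at least half of it therefore remains. This gives $\mathcal R\ge c\,\varepsilon(n,N^{-1/2})$ and completes the multinomial row.

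Finally, a Poisson observation with intensity $N$ can be simulated from a document of $\lceil M'N\rceil$ words, by counting among its first $\mathrm{Poi}(N)$ words. For a large constant $M'$, this fails with probability at most $e^{-MN}$. The same comparison of risks proves the Poisson row. ∎
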